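\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\title{Optimal Abatement and Self-Organized Criticality in a Hawkes Growth Model:\\ Rare Disasters from Small Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
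We study an infinite-horizon $AK$ growth model with linear abatement costs and noise-free pollution dynamics. Damaging events follow a marked Hawkes process whose branching ratio is proportional to pollution, and unabated emissions would make this process supercritical. Each event destroys a fraction of order $\delta$ of capital. We assume constant relative risk aversion above one, bounded marks, and a bounded kernel of arbitrary shape whose mean delay, divided by $\delta$, has a finite limit as $\delta\downarrow0$. We determine the optimal value over all history-dependent policies up to $o(\sqrt\delta)$. Every policy that is optimal to this order steers the branching ratio, in a time-averaged sense, to $1-\kappa_*\sqrt\delta$ for an explicit $\kappa_*$. Under each such policy, losses of a fixed fraction of capital then occur with probability of order $\sqrt\delta$, and their sizes follow an explicit L\'evy measure. For a simple threshold policy, the loss process on long horizons converges in finite-dimensional distributions to the corresponding subordinator. In this model, rare macroscopic disasters arise from infinitesimal shocks as a consequence of optimal control.
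\end{abstract}

\section{Introduction}

Growth models with catastrophic risk usually take large disasters as a primitive: a Poisson process decides when they occur, and a given distribution decides how much they destroy \cite{barro,bv,sr25}. Sakhanda and Ricalde-Guerrero \cite{sr26} add self-excitation to such a model. Under moment and verification hypotheses, they show that an excitation of size $\eta$ changes the value function by $O(\eta)$. This justifies the Poisson model when contagion is weak.

If pollution also governs how strongly one event triggers the next, the strength of contagion is an outcome of policy, and it cannot be assumed to be small. Two questions then arise. How close to instability does an optimal planner bring the system? Which Poisson model, if any, describes the result? We answer both for a homogeneous growth model with risk aversion above one and noise-free pollution, in the regime where the damage per event is of order $\delta\downarrow0$ and the delay between an event and its offspring is $O(\delta)$. The planner is fully informed and may react while a cascade is in progress. No subcriticality constraint is imposed.

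In this setting the paper makes three contributions.
\begin{enumerate}
\item We solve the control problem, which is in general non-Markovian, up to an error $o(\sqrt\delta)$. We give a threshold policy attaining this accuracy, and show that \emph{every} policy attaining it selects the same point of the critical window.
\item We prove that all these policies produce macroscopic losses with probability of order $\sqrt\delta$, and we compute their law. Under the threshold policy, the long-run limit is a Poisson disaster model whose jump measure is determined by preferences, abatement costs and a few parameters of the Hawkes process.
\item We describe how this law depends on the planner's speed of response. A sufficiently fast planner chooses a supercritical branching ratio, and the damage-weighted mean disaster size decreases only as the inverse logarithm of that speed.
\end{enumerate}

Recent work on Hawkes control establishes Markov approximations for general kernels and state-dependent excitation \cite{kt,bmy}, and dynamic programming for exponential kernels without subcriticality \cite{lwx}. It does not locate the optimal branching ratio. Limit theorems for nearly unstable Hawkes processes \cite{jr}, and related inverse Gaussian limits \cite{aar}, concern uncontrolled processes and take proximity to criticality as a hypothesis. Here it is a conclusion.

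The idea that critical avalanches turn small shocks into aggregate fluctuations goes back to Bak, Chen, Scheinkman and Woodford \cite{bcsw}; see also \cite{ns}. That optimization itself produces criticality or heavy tails is the theme of \cite{cd,ngf} and a central scenario in Bouchaud's surveys \cite{b24,b26}. Rigorous results exist for static network formation: socially optimal networks lie just beyond a phase transition in \cite{bekkt}, and equilibrium supply networks can be fragile in \cite{egl}. The closest dynamic work is that of No\"el, Brummitt and D'Souza \cite{nbd}, who optimize a constant control parameter of a sandpile and suggest varying the time scale between control and cascades. To our knowledge, ours is the first proof that intertemporal optimization over all adapted policies forces a Hawkes process into its critical window and determines the law of its large losses.

The proofs use exponential-affine functionals of the forward intensity, familiar from uncontrolled models \cite{gkr}, as perturbed test functions in the sense of \cite{evans}. We evaluate them along the path of fastest abatement. This gives an inequality that is valid for every policy, and whose defect measures how the policy departs from optimal behaviour.

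Section~2 presents the model. Section~3 fixes notation and gathers two preliminary lemmas. Section~4 contains the assumptions and the main results, which are proved in Section~5.

\section{Modelling framework}

Let $K_t$ be capital and $P_t$ the pollution stock. The planner chooses consumption $C_t=c_tK_t$ and the fraction $\theta_t\in[0,1]$ of emissions that is abated. The dynamics are
\begin{align}
dK_t&=(A-\chi e_0\theta_t-c_t)K_t\,dt-\int_{\cZ}\bigl(1-e^{-\delta d(\zeta)}\bigr)K_{t-}\,N(dt,d\zeta),\label{eq:K}\\
dP_t&=\bigl(e_0(1-\theta_t)-\alpha P_t\bigr)\,dt.\label{eq:P}
\end{align}
Here $A$ is productivity, $e_0$ is the unabated emission flow, $\chi$ is the marginal abatement cost per unit of capital, and $\alpha$ is the absorption rate. The marked point process $N$ has compensator $\lambda_t\,\nu(d\zeta)\,dt$, where
\begin{equation}\label{eq:lambda}
\lambda_t=\mu(P_t)+Y_t,\qquad Y_t=\int_{(0,t)\times\cZ}P_s\,a(\zeta)\,h_\tau(t-s)\,N(ds,d\zeta),\qquad h_\tau(s)=\frac1\tau h\Bigl(\frac s\tau\Bigr).
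\end{equation}
The function $h$ is a probability density with mean one, and $a$ has mean one. An event at time $s$ therefore has on average $P_s$ direct offspring, with mean delay $\tau$. In other words, pollution is measured in the units in which it equals the branching ratio, and $P=1$ is the critical level. The planner maximizes
\[
J_\delta(c,\theta)=\E\int_0^\infty e^{-\rho t}\frac{C_t^{1-\varepsilon}}{1-\varepsilon}\,dt,\qquad\varepsilon>1.
\]

For $h(s)=e^{-s}$ and $b=1/\tau$, equation \eqref{eq:lambda} is the Markovian excitation equation of \cite{sr26} with $a(\zeta)$ replaced by $bP_ta(\zeta)$. This dependence on pollution is the essential change. We also specialize the coefficients of \cite{sr26}: emissions do not depend on $K$, pollution has no Brownian part, and it affects welfare only through $N$. The range $\varepsilon>1$ is complementary to the one treated there.

The following heuristic explains the scaling. If $|1-P|$ is of order $\sqrt\delta$, a cascade reaches $1/\delta$ events with probability of order $\sqrt\delta$. It then destroys a fixed fraction of capital within about $\delta^{-1/2}$ generations. During that time full abatement lowers $P$ by about $(\alpha\tau/\delta)\sqrt\delta$. The ratio $\alpha\tau/\delta$ thus measures the planner's speed of response relative to a large cascade.

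\section{Preliminaries}

\subsection{Basic concepts and notation}

The filtration $\mathbb F$ satisfies the usual conditions, $\nu$ is a probability measure on the mark space $\cZ$, and $N_t=N((0,t]\times\cZ)$. The event times are $\sigma_1<\sigma_2<\cdots$. The cumulative logarithmic loss is
\[
L_t=\delta\int_{(0,t]\times\cZ}d(\zeta)\,N(ds,d\zeta).
\]
We write
\[
\gamma=\varepsilon-1,\qquad r=\sqrt\delta,\qquad \kappa(p)=\frac{1-p}{r},\qquad\kappa_t=\kappa(P_t),\qquad\bar a_2=\int a^2\,d\nu,\qquad\bar h(s)=\int_s^\infty h,
\]
and $\varphi_\xi(x)=(e^{\xi x}-1)/\xi$, with $\varphi_0(x)=x$. Without a time index, $c$ and $C$ denote positive constants which, unless stated otherwise, do not depend on $\delta$. We fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{The cascade equation}

Fix $\beta\ge0$. For $\xi\in\mathbb R$ put $q=\xi\bar a_2/2$ and
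\begin{equation}\label{eq:R}
\cR_\xi[w](\kappa)=\beta w'(\kappa)+1-\kappa w(\kappa)+q\,w(\kappa)^2.
\end{equation}
Let $H_n(y)=e^{y^2/4}D_n(y)$, where $D_n$ is the parabolic cylinder function. We use the following facts from \cite[Ch.~12]{dlmf}. The function $H_n(y)$ is entire in $(n,y)$, with $H_0=1$ and $H_n(y)\sim y^n$ as $y\to+\infty$. It satisfies $H_n'=nH_{n-1}$ and $H_{n-1}'=yH_{n-1}-H_n$. It has no real zero if $n\le0$, and no positive zero if $0<n<1$. It follows that $R_n=H_{n-1}/H_n$ solves
\begin{equation}\label{eq:Rn}
R_n'=yR_n-1-nR_n^2.
\end{equation}
Define
\begin{equation}\label{eq:u}
u_\xi(\kappa)=\frac1{\sqrt\beta}R_{q/\beta}\Bigl(\frac\kappa{\sqrt\beta}\Bigr)\quad\text{if }\beta>0,\qquad u_\xi(\kappa)=\frac{2}{\kappa+\sqrt{\kappa^2-4q}}\quad\text{if }\beta=0,
\end{equation}
on the largest interval $(\kappa_0(\xi),\infty)$ on which the formula is real and smooth.

\begin{lemma}[Properties of $u_\xi$]\label{lem:u}
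\hfill
\begin{enumerate}
\item[(a)] We have $\cR_\xi[u_\xi]=0$, $u_\xi>0$ and $u_\xi'<0$. As $\kappa\to\infty$, $u_\xi\sim1/\kappa$ and $u_\xi'=O(\kappa^{-2})$.
\item[(b)] If $\xi>0$, then $\kappa_0(\xi)$ is finite, $u_\xi''>0$, and $u_\xi'\to-\infty$ as $\kappa\downarrow\kappa_0(\xi)$.
\item[(c)] For fixed $\kappa$, $u_{-z}(\kappa)\sim\sqrt{2/(\bar a_2z)}$ as $z\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta=0$ everything follows from \eqref{eq:u}. Let $\beta>0$ and write $u=u_\xi$. The equation and $u\sim1/\kappa$ follow from the facts above. At a zero of $u$ we would have $u'=-1/\beta$, so there is no largest zero, and $u>0$.

Both $v=-u'$ and $v=u''$ solve $\beta v'=(\kappa-2qu)v-f$, with $f=u$ and $f=-2u'+2q(u')^2$ respectively. The only solution that is bounded at $+\infty$ is
\begin{equation}\label{eq:v}
v(\kappa)=\frac1\beta\int_\kappa^\infty f(y)\exp\Bigl(-\frac1\beta\int_\kappa^y(x-2qu(x))\,dx\Bigr)dy.
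\end{equation}
Since $u'$ is bounded at $+\infty$ by \eqref{eq:R}, this gives (a). Then $u''$ is bounded at $+\infty$ too, and \eqref{eq:v} gives $u''>0$ for $q>0$. In that case $-\beta u'\ge1+qu^2$ on $\{\kappa\le0\}$, so $u$ blows up at a finite point. This proves (b).

For $q<0$, the inequality $u'<0$ reads $|q|u^2+\kappa u<1$. Hence $u(\kappa)\to0$ as $q\to-\infty$, and $u'(\kappa)\to0$ by \eqref{eq:v}. The equation then yields $|q|u(\kappa)^2\to1$.
\end{proof}

\subsection{An exponential martingale}

\begin{lemma}\label{lem:mart}
Suppose $\lambda_t\le C(1+N_{t-})$. Let
\[
G_t=G_0\exp\Bigl(\int_0^tb_s\,ds+\int_{(0,t]\times\cZ}\upsilon_s(\zeta)\,N(ds,d\zeta)\Bigr),
\]
where $G_0>0$ is constant, $b$ is progressive and locally integrable, and $\upsilon\ge0$ is bounded and predictable. Call $\mathfrak r_t=b_t+\lambda_t\int(e^{\upsilon_t}-1)\,d\nu$ the \emph{rate} of $G$. Let $j,f\ge0$ be progressive.
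\begin{enumerate}
\item[(a)] If $\mathfrak r+j\ge f$, then $\E[G_T+\int_0^TG_tj_t\,dt]\ge G_0+\E\int_0^TG_tf_t\,dt$.
\item[(b)] If $\mathfrak r+j\le0$, then $\E\int_0^\infty G_tj_t\,dt\le G_0$.
\item[(c)] If $\mathfrak r\ge0$, then $\E[G_t\mid\mathcal F_s]\ge G_s$ for $s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G=G_0\mathcal E\exp(\int\mathfrak r)$, where $\mathcal E$ is a Dol\'eans-Dade exponential. Stopped at $\sigma_n$, it is bounded. Under the measure with density $\mathcal E_{T\wedge\sigma_n}$, the intensity of $N$ up to $\sigma_n$ is at most $C'(1+N_{t-})$, by Girsanov's theorem. By Gronwall's inequality this measure gives mass at most $e^{C'T}/n$ to $\{\sigma_n\le T\}$. Hence $\E\mathcal E_T\ge1-e^{C'T}/n$ for all $n$, and $\mathcal E$ is a martingale. This proves (c). For (a) and (b), multiply the pathwise identity
\[
e^{\int_0^T\mathfrak r}+\int_0^Te^{\int_0^t\mathfrak r}j_t\,dt=1+\int_0^Te^{\int_0^t\mathfrak r}(\mathfrak r_t+j_t)\,dt
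\]
by $G_0\mathcal E_T$, take expectations, and use Tonelli's theorem.
\end{proof}

\section{Controlled Hawkes model and main results}

\begin{definition}[Admissible controls]
An admissible control is an $\mathbb F$-predictable pair $(c,\theta)$ with values in $[0,\infty)\times[0,1]$ such that $c$ is locally integrable almost surely. The value $V_\delta$ is the supremum of $J_\delta$ over admissible controls. A family of controls indexed by $\delta$ is \emph{asymptotically optimal} if $J_\delta=V_\delta-o(\sqrt\delta)$ along it.
\end{definition}

\begin{assumptions}\label{ass}
\hfill
\begin{enumerate}
\item \textbf{Stochastic basis.} There is an $\mathbb F$-Poisson random measure $M$ with intensity $dt\,\nu(d\zeta)\,dv$, and $N(dt,d\zeta)=\int_0^\infty\one_{\{v\le\lambda_t\}}M(dt,d\zeta,dv)$.
\item \textbf{Economy.} The constants $A,\chi,e_0,\alpha,\rho$ are positive, $\varepsilon>1$, and $\bar P:=e_0/\alpha>1$. With $A_*=A-\chi(e_0-\alpha)$, the number $\psi=(\rho+\gamma A_*)/\varepsilon$ is positive. The initial state is $K_0=k>0$, $P_0=p_0\in(0,1)$.
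\item \textbf{Events.} The function $\mu$ is continuous and strictly positive on $[0,\bar P]$. The functions $a,d\ge0$ are bounded and measurable, with $\int a\,d\nu=\int d\,d\nu=1$. The kernel $h$ is a bounded probability density on $[0,\infty)$ with mean one.
\item \textbf{Scaling.} As $\delta\downarrow0$, the mean delay $\tau=\tau_\delta>0$ satisfies $\alpha\tau/\delta\to\beta\in[0,\infty)$.
\end{enumerate}
\end{assumptions}

For a given control, \eqref{eq:P} determines $P_t\in(0,\bar P]$, and $N$ is constructed one event at a time. Since $\lambda_t\le C_\delta(1+N_{t-})$, Gronwall's inequality gives $\E N_T<\infty$. The linear equation \eqref{eq:K} then determines $K>0$.

Let $P^0_t=\bar P-(\bar P-p_0)e^{-\alpha t}$ be the unabated pollution path, and let $T_0$ be the time at which it reaches $1$. Put $\psi_0=(\rho+\gamma A)/\varepsilon>\psi$. For small $|g|$, define
\begin{equation}\label{eq:I}
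\psi^g_t=\psi_0\one_{\{t<T_0\}}+\Bigl(\psi-\frac{\gamma g}\varepsilon\Bigr)\one_{\{t\ge T_0\}},\qquad I^g_t=\int_t^\infty e^{-\int_t^s\psi^g_v\,dv}\,ds,\qquad\cV(g)=-\frac{k^{-\gamma}}{\gamma}(I_0^g)^\varepsilon.
\end{equation}
The smooth function $\cV(g)$ is the value of a riskless economy whose capital returns $A$ before $T_0$ and $A_*-g$ afterwards. Finally, set $\mu_1=\mu(1)$, $\Lambda=\chi(\alpha+\psi)$, and
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{\kappa>\kappa_0(\gamma)}\bigl\{\Lambda\kappa+\mu_1u_\gamma(\kappa)\bigr\}.
\end{equation}
By Lemma~\ref{lem:u}, the minimum is attained at a unique point $\kappa_*$, characterized by $u_\gamma'(\kappa_*)=-\Lambda/\mu_1$.

\begin{definition}[Threshold policy]
Let $p_*=1-\kappa_*r$, $p_-=1-r^{3/4}$ and $\ell=r^{3/2}$. Say that there is an \emph{alert} at time $t$ if an event occurred in $[t-\ell,t)$. The target is $p_-$ during an alert and $p_*$ otherwise. The threshold policy consumes at rate $c_t=1/I_t^{\Gamma r}$. It takes $\theta_t=0$ when $P_t$ is below the target, $\theta_t=1$ when $P_t$ is above it, and $\theta_t=1-\alpha P_t/e_0$ at the target.
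\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass}, the following statements hold as $\delta\downarrow0$.
\begin{enumerate}
\item \textbf{Value.} We have $V_\delta=\cV(\Gamma\sqrt\delta)+o(\sqrt\delta)$, and the threshold policy is asymptotically optimal.

\item \textbf{Criticality.} For every asymptotically optimal family and every $T<\infty$,
\[
\E\int_0^T\Bigl|P_t-\min\bigl\{P_t^0,\,1-\kappa_*\sqrt\delta\bigr\}\Bigr|\,dt=o(\sqrt\delta).
\]

\item \textbf{Rare disasters.} There is a unique measure $\Pi$ on $(0,\infty)$ such that
\begin{equation}\label{eq:Pi}
\int(1-e^{-zx})\,\Pi(dx)=z\,u_{-z}(\kappa_*),\qquad z\ge0.
\end{equation}
Its support is unbounded, and $\Pi((x,\infty))\sim\sqrt{2/(\pi\bar a_2x)}$ as $x\downarrow0$. Let $T_0\le s_1<s_2$ and $\widehat L=L_{s_2}-L_{s_1}$. For every asymptotically optimal family and every bounded continuous $f$ on $[0,\infty)$,
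\begin{equation}\label{eq:law}
\delta^{-1/2}\,\E\bigl[\widehat Lf(\widehat L)\bigr]\longrightarrow\mu_1(s_2-s_1)\int xf(x)\,\Pi(dx).
\end{equation}
In particular, for each $x>0$ that is not an atom of $\Pi$,
\[
\mathbb P(\widehat L>x)\sim\sqrt\delta\;\mu_1(s_2-s_1)\,\Pi((x,\infty)).
\]

\item \textbf{Poisson limit.} Under the threshold policy, $(L_{t/\sqrt\delta})_{t\ge0}$ converges in finite-dimensional distributions to the driftless subordinator with L\'evy measure $\mu_1\Pi$.
\end{enumerate}
\end{theorem}

The limit in \eqref{eq:law} puts no mass at zero, so asymptotically all of the expected damage comes from macroscopic losses. By contrast, if events formed a Poisson process with the same order $\delta^{-1/2}$ of mean intensity, $\mathbb P(\widehat L>x)$ would vanish faster than any power of $\delta$.

The next result concerns the limiting objects. Let $\bar x=\int x^2\,\Pi(dx)/\int x\,\Pi(dx)$ be the damage-weighted mean size of a disaster.

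\begin{proposition}[Speed of response]\label{prop:beta}
Let $q=\gamma\bar a_2/2$.
\begin{enumerate}
\item If $\beta=0$, then
\[
\Gamma=2\sqrt{\Lambda(\mu_1+\Lambda q)},\qquad\kappa_*=\frac{\mu_1+2\Lambda q}{\sqrt{\Lambda(\mu_1+\Lambda q)}},\qquad\Pi(dx)=\frac{e^{-\kappa_*^2x/(2\bar a_2)}}{\sqrt{2\pi\bar a_2}\;x^{3/2}}\,dx.
\]
\item As $\beta\to\infty$, with $\Lambda,\mu_1,\gamma,\bar a_2$ fixed,
\[
\kappa_*\sim-\sqrt{2\beta\log\beta},\qquad\bar x\sim\frac{\bar a_2\Lambda}{2\mu_1\log\beta}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
For $\beta>0$, put $g(\kappa)=H_{-z\bar a_2/(2\beta)}(\kappa/\sqrt\beta)$. The right side of \eqref{eq:Pi} equals $-(2\beta/\bar a_2)g'(\kappa_*)/g(\kappa_*)$, and $g$ is the decreasing $z$-eigenfunction of $(2\beta/\bar a_2)(\beta\partial_\kappa^2-\kappa\partial_\kappa)$. By the classical passage-time formula \cite{ds}, $\Pi$ is thus a multiple of the measure of durations of Ornstein--Uhlenbeck excursions above $\kappa_*$. Ornstein--Uhlenbeck passage times also describe critical SIS epidemics \cite{dl}, where they come from depletion rather than control. We do not use this interpretation.
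\end{remark}

\section{Proof of the main results}

We first construct a process that accounts for the future damage of past events. It yields an upper bound for all policies and a matching lower bound for the threshold policy. The defect in the upper bound then identifies the behaviour of every asymptotically optimal family. Assumptions~\ref{ass} are in force throughout, so that $\tau=O(r^2)$.

\subsection{Cascade potentials}

A \emph{profile} is a nonnegative nonincreasing function $w\in C^1(\mathbb R)$ whose derivative is bounded and uniformly continuous. Fix a profile and constants $\xi\in\mathbb R$, $\tilde\alpha\ge\alpha$, $\varrho\ge0$. For $p\in[0,\bar P]$ define
\begin{gather*}
U(p)=r\,w(\kappa(p)),\qquad W(p)=\int_0^\infty h_\tau(s)e^{-\varrho s}\,U(pe^{-\tilde\alpha s})\,ds,\\
\cT(p)=\int_\cZ\varphi_\xi\bigl(\delta d(\zeta)+p\,a(\zeta)W(p)\bigr)\,\nu(d\zeta).
\end{gather*}
The function $U$ is nondecreasing, and $U$ and $U'$ are bounded uniformly in $\delta$. Let
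\[
y_t(s)=\int_{(0,t]\times\cZ}P_v\,a(\zeta)\,h_\tau(t+s-v)\,N(dv,d\zeta)
\]
be the intensity at time $t+s$ that is due to events up to time $t$. Set $Z_t=\int_0^\infty y_t(s)\,ds$ and
\[
S_t=\int_0^\infty y_t(s)e^{-\varrho s}\,U(P_te^{-\tilde\alpha s})\,ds,\qquad\Sigma_t=\int_0^\infty y_t(s)e^{-(\varrho+\tilde\alpha)s}\,U'(P_te^{-\tilde\alpha s})\,ds.
\]
Then $S\ge0$ and $0\le\Sigma\le CZ$. Since $\int\bar h=1$,
\begin{equation}\label{eq:Z}
\int_0^TZ_t\,dt\le C\tau N_T.
\end{equation}

\begin{lemma}[Drift of the potential]\label{lem:pot}
\hfill
\begin{enumerate}
\item[(a)] We have $0\le U-W\le Cr^2$ on $[0,\bar P]$.
\item[(b)] Uniformly for $\kappa=\kappa(p)$ in compact sets,
\[
r^{-2}(\cT-U)(p)\longrightarrow\cR_\xi[w](\kappa)+\beta(\tilde\alpha/\alpha-1)w'(\kappa).
\]
\item[(c)] For any control, with $X=L+S$, the process $\varphi_\xi(X_t)-\int_0^te^{\xi X_s}\cD_s\,ds$ is a local martingale, where
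\begin{equation}\label{eq:D}
\cD_t=\mu(P_t)\cT(P_t)+Y_t\,(\cT-U)(P_t)+\varrho S_t+(\dot P_t+\tilde\alpha P_t)\Sigma_t.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $U$ is nondecreasing, bounded and Lipschitz, and $h_\tau$ has mean $\tau$.

For (b), put $\tilde\beta=\beta\tilde\alpha/\alpha$. The difference $\kappa(pe^{-\tilde\alpha\tau s})-\kappa(p)$ is at most $Crs$, and equals $r(\tilde\beta s+o(1))$ for fixed $s$. The discount factor changes $W$ by at most $\varrho\tau U=O(r^3)$. Dominated convergence gives $W=rw+r^2(\tilde\beta w'+o(1))$. As $p=1-r\kappa$, a Taylor expansion of $\varphi_\xi$ yields
\[
\cT=r^2+pW+qr^2w^2+O(r^3)=U+r^2\bigl(1-\kappa w+\tilde\beta w'+qw^2+o(1)\bigr).
\]

For (c), write
\[
S_t=\sum_{\sigma_i\le t}P_{\sigma_i}a(\zeta_i)\int_t^\infty h_\tau(v-\sigma_i)\,e^{-\varrho(v-t)}\,U\bigl(P_te^{-\tilde\alpha(v-t)}\bigr)\,dv,
\]
where $\zeta_i$ is the mark of the $i$-th event. Between events this is Lipschitz in $t$, with derivative $-Y_tU(P_t)+\varrho S_t+(\dot P_t+\tilde\alpha P_t)\Sigma_t$ almost everywhere. At an event, $X$ jumps by $\delta d(\zeta)+P_ta(\zeta)W(P_t)$. Compensating the jumps gives \eqref{eq:D}.
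\end{proof}

The last term of \eqref{eq:D} is the only one that contains the control, and it has a sign, because $\dot P_t+\alpha P_t=e_0(1-\theta_t)\ge0$.

We now combine the potential with capital. Let $x_t=P_t-\min\{P^0_t,1\}$, so that $x_t\le0$ before $T_0$ and $x_t=-r\kappa_t$ afterwards. With $\xi=\gamma$ and $I=I^g$, define
\begin{equation}\label{eq:G}
G_t=e^{-\rho t}K_t^{-\gamma}I_t^\varepsilon\,e^{\gamma(\chi x_t+S_t)},\qquad G_0=-\gamma\cV(g).
\end{equation}
By \eqref{eq:P},
\[
A-\chi e_0\theta_t=A\one_{\{t<T_0\}}+A_*\one_{\{t>T_0\}}+\chi\dot x_t+\chi\alpha x_t.
\]
Also $\dot I=\psi^gI-1$. Hence the rate of $G$, in the sense of Lemma~\ref{lem:mart}, is
\begin{equation}\label{eq:rate}
\mathfrak r_t=\gamma c_t-\frac\varepsilon{I_t}+\gamma\bigl(\cD_t-\chi\alpha x_t-g\one_{\{t>T_0\}}\bigr).
\end{equation}

\subsection{Upper bound on the value}

In this subsection and the next, $\xi=\gamma$, and we write $u=u_\gamma$ and $\cR=\cR_\gamma$. By Lemma~\ref{lem:u} we can fix $\kappa_0(\gamma)<\kappa_2<\kappa_1<\kappa_*$ such that $D:=-u'(\kappa_1)\ge2\Lambda/\min\mu$. Let $w_0$ equal $u$ on $[\kappa_1,\infty)$, and its tangent line at $\kappa_1$ to the left of $\kappa_1$. For small $\eta>0$ we use $\varrho=\psi_0$ and the profile
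\[
w(\kappa)=\vartheta(\eta^2\kappa)\,w_0(\kappa+\eta).
\]

\begin{lemma}[A strict subsolution]\label{lem:sub}
There is $c>0$ with the following property. For every $\iota\in(0,1)$ and all sufficiently small $\eta$, there are $\tilde\alpha\in(\alpha,2\alpha)$ and $m>0$ such that, for small $\delta$, all $p\in[0,\bar P]$ and $\kappa=\kappa(p)$,
\begin{align}
(\cT-U)(p)&\ge r^2\bigl(m+c(1+|\kappa|)\one_{\{\kappa\le\kappa_2\}}\bigr),\label{eq:sub1}\\
\chi\Bigl(\alpha+\psi-\frac{\gamma(\Gamma-\iota)r}\varepsilon\Bigr)\kappa+\mu(p)w(\kappa)-\Gamma+\iota&\ge\Theta(\kappa):=\frac{c\,(\kappa-\kappa_*)^2}{1+|\kappa-\kappa_*|}.\label{eq:sub2}
\end{align}
\end{lemma}

\begin{proof}
Differentiating $\cR[u]=0$ shows that, for $s\ge0$,
\[
\cR[w_0](\kappa_1-s)=\beta u''(\kappa_1)s+(D+qD^2)s^2\ge Ds^2.
\]
Put $B=\eta^{-2}$. For $\kappa\le B$ we have $\cR[w](\kappa)=\cR[w_0](\kappa+\eta)+\eta w_0(\kappa+\eta)$. For $\kappa\in[B,2B]$, Lemma~\ref{lem:u}(a) gives
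\[
\cR[w](\kappa)=\vartheta(\kappa/B)\,\eta\,w_0(\kappa+\eta)+1-\vartheta(\kappa/B)+O(B^{-2})\ge c\eta^3-C\eta^4.
\]
For $\kappa\ge2B$, $\cR[w]=1$. So, for small $\eta$, we have $\inf\cR[w]>0$, and $\cR[w]\ge c(1+|\kappa|)$ on $\{\kappa\le\kappa_2\}$ with $c$ independent of $\eta$.

Choose $\tilde\alpha>\alpha$ so close to $\alpha$ that the limit in Lemma~\ref{lem:pot}(b) is at least $\cR[w]/2$. After decreasing $c$, this proves \eqref{eq:sub1} on any compact set of $\kappa$. For $\kappa\ge2B$ we have $U=W=0$ and $\cT\ge r^2$. For $\kappa<0$, the inequality $\varphi_\gamma(x)\ge x$ and Lemma~\ref{lem:pot}(a) give
\[
\cT-U\ge pW-U\ge r^2\bigl(|\kappa|w(\kappa)-C\bigr).
\]
This exceeds $2r^2(1+|\kappa|)$ for large $|\kappa|$, and \eqref{eq:sub1} follows.

By the choice of $D$, the left side of \eqref{eq:sub2} is at least $\Lambda|\kappa|/2$ outside a compact set that does not depend on $\iota$, $\eta$ or small $\delta$. On that set it converges uniformly to $\Lambda\kappa+\mu_1w_0(\kappa)-\Gamma+\iota$ as $\delta\to0$ and then $\eta\to0$. The function $\Lambda\kappa+\mu_1w_0(\kappa)-\Gamma$ is convex and has a nondegenerate minimum, equal to zero, at $\kappa_*$. It therefore dominates $\Theta$ if $c$ is small.
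\end{proof}

\begin{proposition}[Upper bound with defect]\label{prop:upper}
In the setting of Lemma~\ref{lem:sub}, let $g=(\Gamma-\iota)r$. For small $\delta$, every admissible control with $J_\delta>-\infty$ satisfies
\[
J_\delta(c,\theta)\le\cV(g)-\E\int_0^\infty G_t\,\mathfrak s_t\,dt,
\]
where
\[
\mathfrak s_t=\chi\alpha|x_t|\one_{\{t<T_0\}}+r\Theta(\kappa_t)\one_{\{t>T_0\}}+Y_t(\cT-U)(P_t)+e_0(1-\theta_t)\Sigma_t\ge0.
\]
\end{proposition}

\begin{proof}
We proceed in two steps.
\begin{enumerate}
\item \textit{Finite horizon.} Put $F=\chi x+S$ and $j_t=c_t^{-\gamma}I_t^{-\varepsilon}e^{-\gamma F_t}$, so that $G_tj_t=e^{-\rho t}C_t^{-\gamma}$. Minimizing over $c_t$ gives
\[
\gamma c_t+j_t\ge\frac\varepsilon{I_t}e^{-\gamma F_t/\varepsilon}\ge\frac{\varepsilon-\gamma F_t}{I_t}.
\]
Insert this into \eqref{eq:rate}, and use $1/I_t\le\varrho$ and $\cT\ge U$:
\[
\frac{\mathfrak r_t+j_t}\gamma\ge-\chi\Bigl(\alpha+\frac1{I_t}\Bigr)x_t-g\one_{\{t>T_0\}}+\mu(P_t)U(P_t)+Y_t(\cT-U)(P_t)+e_0(1-\theta_t)\Sigma_t.
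\]
The right side is at least $\mathfrak s_t$. Before $T_0$ this is because $x_t\le0$, and after $T_0$ it is \eqref{eq:sub2}. By Lemma~\ref{lem:mart}(a),
\[
\E G_T+\E\int_0^Te^{-\rho t}C_t^{-\gamma}\,dt\ge-\gamma\cV(g)+\gamma\,\E\int_0^TG_t\mathfrak s_t\,dt.
\]
It remains to show that $\E G_T\to0$ as $T\to\infty$, with $\delta$ fixed.

\item \textit{Transversality.} Since $K_s\le K_te^Ae^{-\int_t^sc}$ for $s\in[t,t+1]$, we have $\int_t^{t+1}C_s\,ds\le e^AK_t$. Jensen's inequality gives $K_t^{-\gamma}\le e^{\gamma A}\int_t^{t+1}C_s^{-\gamma}\,ds$. As $J_\delta$ is finite,
\begin{equation}\label{eq:tr}
e^{-\rho t}\,\E K_t^{-\gamma}\longrightarrow0.
\end{equation}

To control $S_T$, put $\tilde P_t=P_te^{-(\tilde\alpha-\alpha)(t-T)^+}$. Define $\tilde S$ like $S$, with the same $y_t$ but with $\tilde P_t$ in the argument of $U$. We have $\dot{\tilde P}+\tilde\alpha\tilde P\ge0$ and $P\ge\tilde P$. The computation in Lemma~\ref{lem:pot}(c) thus shows that the rate of $e^{\gamma(L+\tilde S)}$ is at least
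\[
\gamma\bigl(\lambda_t\cT(\tilde P_t)-Y_tU(\tilde P_t)\bigr)\ge0.
\]
For small $\delta$, $U$ vanishes on $[0,1/2]$. Hence $\tilde S_{T+T'}=0$ for $T'=\log(2\bar P)/(\tilde\alpha-\alpha)$, whereas $\tilde S_T=S_T$. Lemma~\ref{lem:mart}(c) gives
\[
e^{\gamma S_T}\le\E\bigl[e^{\gamma(L_{T+T'}-L_T)}\mid\mathcal F_T\bigr]\le e^{\gamma AT'}K_T^\gamma\,\E\bigl[K_{T+T'}^{-\gamma}\mid\mathcal F_T\bigr].
\]
Therefore $\E G_T\le Ce^{-\rho T}\E K_{T+T'}^{-\gamma}$, which tends to zero by \eqref{eq:tr}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Performance of the threshold policy}

Let $T_-$ be the time at which $P^0$ reaches $p_-$, so that $0<T_0-T_-=O(r^{3/4})$. Under the threshold policy, $P=P^0$ up to $T_-$ and $P\in[p_-,p_*]$ afterwards. Put $\Delta_t=(p_*-P_t)\one_{\{t>T_-\}}\le2r^{3/4}$, and let $\mathsf q_t$ be the indicator that there is no alert at time $t$.

\begin{proposition}[Lower bound]\label{prop:lower}
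The threshold policy satisfies $J_\delta\ge\cV(\Gamma r)-o(r)$.
\end{proposition}

\begin{proof}
The proof has three steps.
\begin{enumerate}
\item \textit{A strict supersolution.} Take $\tilde\alpha=\alpha$, $\varrho=0$, $\eta$ small and $B=\eta^{-2}$. On $[\kappa_*,\infty)$ define $w$ by
\[
w(\kappa_*)=u(\kappa_*-\eta),\qquad w'(\kappa)=\vartheta(\kappa/B)\,u'(\kappa-\eta),
\]
and extend it linearly to the left. On $[\kappa_*,B]$ we have $\cR[w]=-\eta u(\kappa-\eta)<0$. On $[B,2B]$ we have $u(\kappa-\eta)\le w\le u(B-\eta)$, and so
\[
\cR[w]\le1-\kappa u(\kappa-\eta)+O(B^{-2})=-\eta u(\kappa-\eta)+O(B^{-2})\le-c\eta^3+C\eta^4<0.
\]
For $\kappa\ge2B$ we have $W=U=rw(2B)$, and a Taylor expansion gives $\cT-U\le r^2(\cR[w](2B)+O(r))$. By Lemma~\ref{lem:pot}(b), there is therefore $m>0$ such that
\begin{equation}\label{eq:super}
\cT-U\le-2mr^2\quad\text{on }[0,p_*].
\end{equation}
Moreover, $\Sigma_t=0$ when $P_t\le p_-$, because $\kappa(p_-)=r^{-1/4}>2B$. During an alert, either $P_t\le p_-$ or $\theta_t=1$. Hence $(\dot P_t+\alpha P_t)\Sigma_t\le CZ_t\mathsf q_t$.

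\item \textit{The cost of alerts.} Let $\varpi(s)=C_2\bigl(r^{3/4}\one_{\{s\le\ell\}}+\bar h(s/\tau)\one_{\{s>\ell\}}\bigr)$ and
\[
Q_t=C_1r^{3/4}\bigl(p_*-\max\{P_t,p_-\}\bigr)+\sum_{\sigma_i\le t}\int_{t-\sigma_i}^\infty\varpi(s)\,ds\ \ge0.
\]
Given any $C_0$, we can choose $C_1$ and then $C_2$ so that, between events,
\begin{equation}\label{eq:Q}
\dot Q_t\le-C_0(\Delta_t+Z_t\mathsf q_t).
\end{equation}
Indeed, suppose first that there is no alert. Then $\dot P_t\ge0$, with $\dot P_t\ge(e_0-\alpha)/2$ if $\Delta_t>0$. All past events are older than $\ell$, so the sum decreases at rate at least $C_2Z_t/(\bar P\|a\|_\infty)$. During an alert, the first term increases at rate at most $C_1e_0r^{3/4}$, and the sum decreases at rate at least $C_2r^{3/4}$.

We have $Q_0=O(r^{3/2})$. Since $\ell/\tau\to\infty$, the jumps of $Q$ have size
\begin{equation}\label{eq:Qjump}
C_2\Bigl(r^{9/4}+\tau\int_{\ell/\tau}^\infty\bar h\Bigr)=o(r^2).
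\end{equation}
Let $\gamma\cD^Q$ be the rate of $e^{\gamma(L+S+Q)}$. By \eqref{eq:Qjump}, $\cD^Q=\cD+\dot Q+\lambda\,o(r^2)$. For $C_0$ large and $\delta$ small, \eqref{eq:super} and \eqref{eq:Q} give
\begin{equation}\label{eq:DQ}
\cD^Q_t\le\mu(P_t)U(P_t)-mr^2Y_t-C_0\Delta_t.
\end{equation}

\item \textit{Verification.} Take $g=\Gamma r$ in \eqref{eq:G}, and let $\mathfrak r^Q$ be the rate of $G^Q=Ge^{\gamma Q}$. Put $j_t=I_t^{-1}e^{-\gamma\chi x_t}$, which is bounded below by a positive constant. Since $c_t=1/I_t$ and $S,Q\ge0$, we have $e^{-\rho t}C_t^{-\gamma}\le G^Q_tj_t$. By \eqref{eq:rate},
\[
\frac{\mathfrak r^Q_t+j_t}\gamma=\frac{\varphi_\gamma(-\chi x_t)}{I_t}-\chi\alpha x_t-\Gamma r\one_{\{t>T_0\}}+\cD^Q_t.
\]
We bound this in three periods, using \eqref{eq:DQ}.

For $t<T_-$ we have $x_t=0$, and the bound is $Cr\,u(B-\eta)$. For $T_-<t<T_0$ it is $Cr^{3/4}$. For $t>T_0$ we have $x_t=-\kappa_*r-\Delta_t$ and $1/I_t=\psi+O(r)$, so the first two terms are at most $\Lambda\kappa_*r+C\Delta_t+O(r^2)$. With $C_0\ge C$ and \eqref{eq:Gamma}, the bound is
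\[
r\bigl(\mu_1u(\kappa_*-\eta)-\mu_1u(\kappa_*)+o(1)\bigr).
\]

Given $\iota>0$, choosing $\eta$ and then $\delta$ small therefore yields
\[
\mathfrak r^Q_t+j_t\le\iota r\,j_t+Cr^{3/4}\one_{\{T_-<t<T_0\}}.
\]
The last term has integral $O(r^{3/2})$, and is removed by multiplying $G^Q$ by a deterministic factor $1-O(r^{3/2})$. Lemma~\ref{lem:mart}(b), applied with $(1-\iota r)j$, gives
\[
-\gamma J_\delta\le\E\int_0^\infty G^Q_tj_t\,dt\le-\gamma\cV(\Gamma r)\,\frac{1+O(r^{3/2})}{1-\iota r}.
\]
Since $\iota$ is arbitrary, the claim follows.\qedhere
\end{enumerate}
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove part~1 of Theorem~\ref{thm:main}, since $\iota$ is arbitrary and $\cV$ is smooth.

\subsection{Criticality and the law of disasters}

We now read off the behaviour of good policies from the defect $\mathfrak s$. For horizons $T=T_\delta\ge T_0+1$, consider the following estimates, the last of which is required for every fixed $B_0$:
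\begin{align}
\E N_T&=O(T/r),\tag{N1}\\
\E\int_0^TY_t(1+|\kappa_t|)\one_{\{\kappa_t\le\kappa_2\}}\,dt&=o(T/r),\tag{N2}\\
\E\int_{T_0}^T|\kappa_t-\kappa_*|\,dt&=o(T),\tag{N3}\\
\E\int_0^T(1-\theta_t)Z_t\one_{\{\kappa_t\le B_0\}}\,dt&=o(rT).\tag{N4}
\end{align}
The last estimate says that the planner abates fully while large cascades are in progress.

\begin{lemma}[Necessary conditions]\label{lem:N}
Every asymptotically optimal family satisfies \textup{(N1)--(N4)} for fixed $T$, and also $\E\int_0^{T_0}|x_t|\,dt=o(r)$. The threshold policy satisfies \textup{(N1)--(N4)} for arbitrary horizons $T_\delta\ge T_0+1$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \textit{Asymptotically optimal families.} Since $K_t\le ke^{At}$, $x_t\ge-1$ and $S_t\ge0$, the process $G$ is bounded below on $[0,T]$ by a constant independent of $\delta,\iota,\eta$. Proposition~\ref{prop:upper} and part~1 of the theorem give
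\begin{equation}\label{eq:defect}
\limsup_{\delta\downarrow0}\ r^{-1}\,\E\int_0^T\mathfrak s_t\,dt\le C_T\,\iota.
\end{equation}
For one fixed $\iota$, the term $m$ in \eqref{eq:sub1} gives (N1). The constant $c$ in Lemma~\ref{lem:sub} does not depend on $\iota$. Letting $\iota\to0$ therefore gives (N2), the bound on $x$, and $\E\int_{T_0}^T\Theta(\kappa_t)\,dt\to0$, which implies (N3).

For (N4), let $\kappa_t\le B_0$ and $s\le r$. Then $\kappa(P_te^{-\tilde\alpha s})\le B_0+2e_0$. On that range $-w'$ is bounded below by a positive constant independent of small $\eta$. Hence
\[
\Sigma_t\ge c\,\one_{\{\kappa_t\le B_0\}}\int_0^ry_t(s)\,ds,
\]
and \eqref{eq:defect} controls this part of $Z_t$. The remaining part satisfies
\[
\E\int_0^T\!\int_r^\infty y_t(s)\,ds\,dt\le C\tau\,\E N_T\int_{r/\tau}^\infty\bar h=o(r).
\]

\item \textit{The threshold policy.} Fix $\eta$ in the proof of Proposition~\ref{prop:lower}. Since $x\le\varphi_\gamma(x)$, the drift of the nonnegative process $S+Q$ is at most $\cD^Q\le Cr-mr^2Y$. Thus $mr^2\,\E\int_0^TY_t\,dt\le Q_0+CrT$, which gives (N1). Estimate (N2) is trivial, as $\kappa_t\ge\kappa_*$. From $Q\ge0$, \eqref{eq:Q} and \eqref{eq:Qjump},
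\[
C_0\,\E\int_0^T(\Delta_t+Z_t\mathsf q_t)\,dt\le Q_0+o(r^2)\,\E N_T=o(rT).
\]
Now $\kappa_t-\kappa_*=\Delta_t/r$ after $T_0$, and $(1-\theta_t)\one_{\{\kappa_t\le B_0\}}\le\mathsf q_t$ for small $\delta$. This gives (N3) and (N4).\qedhere
\end{enumerate}
\end{proof}

Part~2 of Theorem~\ref{thm:main} follows. Indeed, $\min\{P^0_t,p_*\}$ equals $P^0_t$ before $T_0$ and $p_*$ after $T_0$, except for an error $O(r)$ on a time interval of length $O(r)$.

To identify the law of the losses, we use a third potential. Fix $z\ge0$ and a large $B$, and take $\xi=-z$, $\tilde\alpha=\alpha$, $\varrho=0$. Let $w$ be a profile equal to $\vartheta(\kappa/B)u_{-z}(\kappa)$ on $[\kappa_2,\infty)$ and constant on $(-\infty,\kappa_2-1]$. Its restriction to $(-\infty,\kappa_2]$ is chosen independently of $B$. This is possible because $\kappa_2>\kappa_0(\gamma)\ge\kappa_0(-z)$. Note that $S\le CrZ$.

\begin{lemma}[Averaged drift]\label{lem:avg}
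If \textup{(N1)--(N4)} hold, then, with $C$ independent of $B$,
\[
\limsup_{\delta\downarrow0}\ \frac1{rT}\,\E\int_0^T\bigl|\cD_t-r\mu_1u_{-z}(\kappa_*)\one_{\{t>T_0\}}\bigr|\,dt\le\frac CB.
\]
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{eq:D}. The last one is at most $C(1-\theta_t)Z_t\one_{\{\kappa_t\le2B\}}$, which is negligible by (N4).

For the second term, $\cR_{-z}[w]$ vanishes on $[\kappa_2,B]$ and is bounded on $[B,2B]$ uniformly in $B$. For $\kappa\ge2B$ we have $U=0$ and $0\le\cT\le r^2$. For $\kappa\le\kappa_2$, boundedness of $w$ and Lemma~\ref{lem:pot}(a) give $\cT-U=-r\kappa W+O(r^2)$. Altogether,
\[
|\cT-U|\le r^2\bigl(o(1)+C\one_{\{\kappa>B\}}+C(1+|\kappa|)\one_{\{\kappa\le\kappa_2\}}\bigr).
\]
The process $Z$ decreases at rate $Y_t$ and jumps by $P_ta(\zeta)$. Hence
\[
0\le\E Z_T=\E\int_0^T\bigl(P_t\mu(P_t)-r\kappa_tY_t\bigr)\,dt.
\]
With (N1) and (N2) this gives $\E\int_0^T\kappa_t^+Y_t\,dt\le CT/r$, so that $\E\int_0^TY_t\one_{\{\kappa_t>B\}}\,dt\le CT/(rB)$. Using (N1) and (N2) again,
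\[
\E\int_0^TY_t\,|\cT-U|(P_t)\,dt\le rT\bigl(C/B+o(1)\bigr).
\]

For the first term, $\mu\cT/r$ is bounded and converges to $\mu_1w(\kappa)$ uniformly on compact sets of $\kappa$. It therefore differs from $\mu_1u_{-z}(\kappa_*)$ by at most $o(1)+C|\kappa_t-\kappa_*|$, and (N3) applies after $T_0$. Before $T_0$ we have $P_t\le P^0_t$, so $\kappa_t\ge2B$ and $\cT\le r^2$ outside a time interval of length $O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 3 and 4]
We divide the argument into four steps.
\begin{enumerate}
\item \textit{Laplace transform on a fixed interval.} Take an asymptotically optimal family and $T=s_2+1$. By \eqref{eq:Z} and (N1), $\int_0^T\E Z_t\,dt=O(r)$. So within distance $\sqrt r$ of each $s_i$, and on either side of it, there is a deterministic time $t_i$ with $\E Z_{t_i}=O(\sqrt r)$. Then $\E S_{t_i}=o(r)$.

Put $X_t=L_t-L_{t_1}+S_t$ for $t\ge t_1$. The jumps of $X$ are bounded, $\E N_T<\infty$, and $\varphi_{-z}$ is $1$-Lipschitz on $[0,\infty)$. Lemma~\ref{lem:pot}(c) thus gives
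\[
\E\varphi_{-z}(X_{t_2})-\E\varphi_{-z}(S_{t_1})=\E\int_{t_1}^{t_2}e^{-zX_t}\cD_t\,dt.
\]
By (N1), $\E\int_{t_1}^{t_2}X_t\,dt=O(r)$. We apply Lemma~\ref{lem:avg}, and let $\delta\to0$ and then $B\to\infty$. Since $L$ is nondecreasing, choosing $[t_1,t_2]$ first inside and then around $[s_1,s_2]$ yields
\begin{equation}\label{eq:lap}
r^{-1}\,\E\varphi_{-z}(\widehat L)\longrightarrow\mu_1(s_2-s_1)\,u_{-z}(\kappa_*),\qquad z\ge0.
\end{equation}

\item \textit{Convergence of the size-biased laws.} Let
\[
\mathfrak m_\delta(dx)=\frac{x\,\mathbb P(\widehat L\in dx)}{r\mu_1(s_2-s_1)},
\]
with Laplace transform $\widehat{\mathfrak m}_\delta$. By \eqref{eq:lap}, $\widehat{\mathfrak m}_\delta(0)\to u_0(\kappa_*)$, and the concave functions $z\mapsto\int_0^z\widehat{\mathfrak m}_\delta$ converge to $zu_{-z}(\kappa_*)$. This limit is smooth on $[0,\infty)$ by \eqref{eq:u}. So $\widehat{\mathfrak m}_\delta$ converges to its derivative, which is continuous at $0$.

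By the continuity theorem, $\mathfrak m_\delta$ converges weakly to a finite measure $\mathfrak m$ on $[0,\infty)$. Lemma~\ref{lem:u}(c) gives $\mathfrak m(\{0\})=\lim_{z\to\infty}u_{-z}(\kappa_*)=0$. Thus $\Pi(dx)=x^{-1}\mathfrak m(dx)$ satisfies \eqref{eq:Pi} and \eqref{eq:law}, and \eqref{eq:Pi} determines it. The tail statement follows from weak convergence applied to $y\mapsto y^{-1}\one_{\{y>x\}}$.

\item \textit{Properties of $\Pi$.} We have $\int_0^\infty e^{-zx}\Pi((x,\infty))\,dx=u_{-z}(\kappa_*)\sim\sqrt{2/(\bar a_2z)}$. Karamata's Tauberian theorem and the monotone density theorem give the behaviour as $x\downarrow0$.

If the support were bounded, $\xi\mapsto u_\xi(\kappa_*)=\int\varphi_\xi\,d\Pi$ would extend to an entire function. For $\beta=0$ it has a branch point. For $\beta>0$, put $y_*=\kappa_*/\sqrt\beta$, and let $n>0$ be a Dirichlet eigenvalue of $-\partial_y^2+y\partial_y$ on $(y_*,\infty)$, in the Gaussian $L^2$ space. Then $H_n(y_*)=0$ and $nH_{n-1}(y_*)=H_n'(y_*)\ne0$, so the function has a pole. Hence the support is unbounded.

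\item \textit{Long horizons.} Consider the threshold policy, fix $0=s_0<s_1<\dots<s_n$, and let $T=s_n/r+1$. Now $\int_0^T\E Z_t\,dt=O(1)$. Put $t_0=0$. Within distance one of each $s_i/r$, on either side, there is a time $t_i$ with $\E Z_{t_i}=O(1)$, and hence $\E S_{t_i}\to0$.

Write $\Phi(z)=\mu_1zu_{-z}(\kappa_*)$. On $[t_{i-1},t_i]$, the process
\[
\exp\bigl(-z(L_t-L_{t_{i-1}}+S_t)+r\Phi(z)(t-t_{i-1})\bigr)
\]
is bounded, and its drift is at most $C|\cD_t-r\mu_1u_{-z}(\kappa_*)|$ in absolute value. Since $rT=O(1)$, Lemma~\ref{lem:avg} with $B\to\infty$ shows that
\[
\E\bigl[e^{-z(L_{t_i}-L_{t_{i-1}})}\mid\mathcal F_{t_{i-1}}\bigr]\longrightarrow e^{-\Phi(z)(s_i-s_{i-1})}\quad\text{in }L^1.
\]
Successive conditioning gives the limit of $\E\exp(-\sum_iz_iL_{t_i})$ for all $z_i\ge0$. This expectation is monotone in each $t_i$, so the limit is the same for $t_i=s_i/r$. It is the joint Laplace transform of the stated subordinator.\qedhere
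\end{enumerate}
\end{proof}

\subsection{Dependence on the speed of response}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
\begin{enumerate}
\item \textit{The case $\beta=0$.} Here $\kappa=1/u+qu$ with $u=u_\gamma(\kappa)\in(0,q^{-1/2})$. So \eqref{eq:Gamma} is the minimum of $\Lambda/u+(\mu_1+\Lambda q)u$, which gives $\Gamma$ and $\kappa_*$. Also
\[
zu_{-z}(\kappa_*)=\frac{\sqrt{\kappa_*^2+2\bar a_2z}-\kappa_*}{\bar a_2},
\]
which is the Laplace exponent of the stated inverse Gaussian measure.

\item \textit{The optimal level for large $\beta$.} Put $n=q/\beta\to0$, $\Upsilon=\Lambda/\mu_1$, $v=-\kappa_*/\sqrt\beta$ and $R=R_n(-v)$. The first-order condition is $R_n'(-v)=-\beta\Upsilon$. By the facts recalled in Section~3.2, $R_n$ is defined on any given half-line $[y,\infty)$ for small $n$. It converges locally uniformly, with its derivative, to
\[
R_0(y)=e^{y^2/2}\int_y^\infty e^{-t^2/2}\,dt.
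\]
Since $R_n$ is convex, it follows that $v\to\infty$. Equation \eqref{eq:Rn} gives $\beta\Upsilon=vR+1+nR^2$. Hence $nR\le q\Upsilon/v$, and so $R\sim\beta\Upsilon/v$.

Integrating $-(\log R_n)'=-y+1/R_n+nR_n$ over $[-v,0]$ gives
\[
\log\frac R{R_n(0)}=\frac{v^2}2+\int_{-v}^0\frac{dy}{R_n(y)}+n\int_{-v}^0R_n(y)\,dy.
\]
On this interval, the same differential equation shows that $R_n(0)e^{y^2/2}\le R_n(y)\le Re^{(y^2-v^2)/2}$. The first integral therefore converges to $\int_{-\infty}^0dy/R_0(y)$, and the last term is at most $2nR/v\to0$. Comparing with the same identity for $n=0$, we get $R\sim R_0(-v)\sim\sqrt{2\pi}\,e^{v^2/2}$. Together with $R\sim\beta\Upsilon/v$, this gives $v^2\sim2\log\beta$.

\item \textit{The mean size for large $\beta$.} By \eqref{eq:Pi} and \eqref{eq:u},
\[
\bar x=\frac{\bar a_2}\beta\,\frac{\partial_nR_n(-v)|_{n=0}}{R_0(-v)}.
\]
For $n<0$, subtracting the equations \eqref{eq:Rn} gives
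\[
(R_0-R_n)(y)=|n|\,e^{y^2/2}\int_y^\infty e^{-t^2/2}R_n(t)^2\,dt.
\]
In particular $R_n\le R_0$, and dominated convergence yields
\[
\partial_nR_n(-v)|_{n=0}=e^{v^2/2}\int_{-v}^\infty e^{-t^2/2}R_0(t)^2\,dt\sim\frac{R_0(-v)^2}v.
\]
Therefore $\bar x\sim\bar a_2R_0(-v)/(\beta v)\sim\bar a_2\Upsilon/v^2\sim\bar a_2\Upsilon/(2\log\beta)$.\qedhere
\end{enumerate}
\end{proof}

A Poisson description of disasters is thus valid in this model far from the small-excitation regime, but its jump measure is an outcome of the optimization. The results do not cover $\varepsilon\le1$, Brownian noise in pollution, or the regime $\tau/\delta\to\infty$. In Proposition~\ref{prop:beta}, the limit $\delta\downarrow0$ is taken before $\beta\to\infty$.

\begin{thebibliography}{99}

\bibitem{aar} E. Abi Jaber, E. Attal and M. Rosenbaum. From hyper roughness to jumps as $H\to-1/2$. Preprint, 2025.

\bibitem{bcsw} P. Bak, K. Chen, J. Scheinkman and M. Woodford. Aggregate fluctuations from independent sectoral shocks: self-organized criticality in a model of production and inventory dynamics. \emph{Ricerche Economiche} 47, 1993.

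\bibitem{barro} R. J. Barro. Rare disasters and asset markets in the twentieth century. \emph{Quart. J. Econ.} 121, 2006.

\bibitem{bmy} T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

\bibitem{bekkt} L. Blume, D. Easley, J. Kleinberg, R. Kleinberg and \'E. Tardos. Network formation in the presence of contagious risk. \emph{ACM Trans. Econ. Comput.} 1, 2013.

\bibitem{b24} J.-P. Bouchaud. The self-organized criticality paradigm in economics \& finance. arXiv:2407.10284, 2024.

\bibitem{b26} J.-P. Bouchaud. Non-equilibrium economics: a physicist's point of view. arXiv:2607.09620, 2026.

\bibitem{bv} L. Bretschger and A. Vinogradova. Best policy response to environmental shocks: applying a stochastic framework. \emph{J. Environ. Econ. Manage.} 97, 2019.

\bibitem{cd} J. M. Carlson and J. Doyle. Highly optimized tolerance: robustness and design in complex systems. \emph{Phys. Rev. Lett.} 84, 2529, 2000.

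\bibitem{ds} D. A. Darling and A. J. F. Siegert. The first passage problem for a continuous Markov process. \emph{Ann. Math. Statist.} 24, 1953.

\bibitem{dl} R. G. Dolgoarshinnykh and S. P. Lalley. Critical scaling for the simple SIS stochastic epidemic. arXiv:math/0512252, 2005.

\bibitem{egl} M. Elliott, B. Golub and M. V. Leduc. Supply network formation and fragility. \emph{Amer. Econ. Rev.} 112, 2701--2747, 2022.

\bibitem{evans} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111, 1989.

\bibitem{gkr} J. Gatheral and M. Keller-Ressel. Affine forward variance models. \emph{Finance Stoch.} 23, 2019.

\bibitem{jr} T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{kt} M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

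\bibitem{lwx} J. Li, C. Wang and F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.

\bibitem{ngf} M. E. J. Newman, M. Girvan and J. D. Farmer. Optimal design, robustness, and risk aversion. \emph{Phys. Rev. Lett.} 89, 028301, 2002.

\bibitem{ns} M. Nirei and J. A. Scheinkman. Repricing avalanches. \emph{J. Polit. Econ.} 132, 2024.

\bibitem{nbd} P.-A. No\"el, C. D. Brummitt and R. M. D'Souza. Controlling self-organizing dynamics on networks using models that self-organize. arXiv:1305.1877, 2013.

\bibitem{dlmf} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{sr25} D. Sakhanda and J. H. Ricalde-Guerrero. Infinite-horizon optimal control of jump-diffusion models for pollution-dependent disasters. Preprint, 2025.

\bibitem{sr26} D. Sakhanda and J. H. Ricalde-Guerrero. Stochastic optimal control of Hawkes jump-diffusion systems. arXiv preprint, August 2026.

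\end{thebibliography}

\end{document}
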